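# Independent Stick-Breaking in Arbitrary Order: A Characterization of the Dirichlet and Stable Processes among Regular Homogeneous NRMIs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In size-biased order, the stick-breaking variables of a homogeneous normalized random measure with independent increments (hNRMI) are dependent, except for the Dirichlet and the normalized stable processes. A prior does not change when its atoms are reordered, so this leaves open whether another order makes the variables independent. We show that none does, for every hNRMI whose Lévy measure satisfies a mild regularity condition at the origin. The condition covers all self-decomposable Lévy measures and all those whose tail is regularly varying at zero with nonzero index. It places no restriction on the large jumps. More strongly, if one atom of a regular hNRMI can be selected, by any rule, so that its mass is independent of the renormalized remaining masses, then the prior is Dirichlet or normalized stable and the selection is size-biased. An example shows that this stronger statement fails for mixtures of hNRMIs, even if all Pitman–Yor processes are admitted as exceptions.

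**Keywords:** Bayesian Nonparametrics, Dirichlet process, neutrality, normalized random measures with independent increments, normalized stable process, Poisson–Kingman model, stick-breaking representation.

## 1 Introduction

Two constructions account for most discrete priors used in Bayesian Nonparametrics. The first normalizes a completely random measure and yields the NRMIs of Regazzini et al. (2003). The second sets

$$\tilde p=\sum_{j\ge1}\tilde p_j\,\delta_{Y_j},\qquad \tilde p_j=V_j\prod_{i<j}(1-V_i),\tag{1}$$

with independent $V_i$ in $(0,1)$. This independence gives the samplers of Ishwaran and James (2001) and Walker (2007) their simple updates. Two families belong to both classes: the Dirichlet process, with $V_i\sim\mathrm{beta}(1,\theta)$ (Sethuraman, 1994), and the normalized $\sigma$-stable process, with $V_i\sim\mathrm{beta}(1-\sigma,i\sigma)$ (Perman et al., 1992). We ask whether there are others.

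Favaro et al. (2016), building on Perman et al. (1992), give the law of $(V_i)_{i\ge1}$ for a general hNRMI with its atoms in size-biased order. Simpler descriptions exist for the normalized inverse-Gaussian process (Favaro et al., 2012) and the normalized generalized gamma process (James, 2013). Outside the two families above the variables are dependent. Favaro et al. (2016) explain this by a theorem of Pitman (1996), which extends McCloskey (1965): size-biased variables in $(0,1)$ are independent only for the Pitman–Yor process. Gnedin et al. (2010) reach the same conclusion when $V_1$ alone is independent of the other variables. Gil-Leyva et al. (2026) reach it, under mild conditions, when the variables are Markov.

All these results concern the size-biased order, and dependence in that order does not imply dependence in others. Indeed, by Pitman's theorem, every prior (1) with independent $V_i$ that is not a Pitman–Yor process has dependent variables after size-biased reordering. To decide whether an hNRMI is an independent stick-breaking prior, one must consider all rules for ordering its atoms, including randomized rules that depend on all the masses. Gnedin and Pitman (2005) study general deletion rules, but require what remains after the deletion to be a copy of the original structure.

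In this paper we settle the question for hNRMIs that are regular in the sense of Definition 1. The two classical representations are the only ones. Moreover, for any other regular hNRMI, not even $V_1$ can be made independent of the remaining variables.

The symmetry on which the size-biased proofs rest is not available here. We condition instead on the rare event that one atom carries almost all the mass. Independence forces the unknown rule to select that atom, with probability tending to one, and this determines the law of the remainder. A second argument then determines the Lévy measure.

Section 2 fixes the notation and introduces the regularity condition. Section 3 states the characterization and applies it to two special cases. Section 4 deals with posterior distributions and mixtures, and Section 5 concludes. The proofs are in Section 6.

## 2 Normalized random measures with independent increments

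Let $\rho$ be an infinite measure on $(0,\infty)$ with $\int\min\{1,s\}\rho(ds)<\infty$. We absorb the total mass parameter into $\rho$. Let $(J_i)$ be the points of a Poisson process with intensity $\rho$, and put $T=\sum_iJ_i$. The associated hNRMI is $\tilde p=\sum_i(J_i/T)\delta_{Y_i}$, where the $Y_i$ are i.i.d. from a nonatomic distribution and independent of $(J_i)$. Write

$$\psi(u)=\int(1-e^{-us})\rho(ds),\qquad \bar\rho(s)=\rho([s,\infty)).$$

The function $\psi'$ is analytic and strictly decreasing on $(0,\infty)$, is integrable at zero, and vanishes at infinity.

We call $\rho$ *gamma* if $\rho(ds)=\theta s^{-1}e^{-\tau s}ds$, in which case $\tilde p$ is a Dirichlet process. This holds if and only if $1/\psi'$ is affine on some interval. We call $\rho$ *stable* if $\rho(ds)\propto s^{-1-\sigma}ds$ with $0<\sigma<1$. This holds if and only if $\psi'$ is a multiple of a power.

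Let $\mathcal S$ be the compact space of nonincreasing nonnegative sequences with sum at most one. Let $P\in\mathcal S$ be the sequence of ranked masses of $\tilde p$, and let $\pi$ be its law. For $b\ge0$, let $\pi_b$ be the corresponding law for the Lévy measure $e^{-bs}\rho(ds)$. Then (Pitman, 2003, Section 4.2)

$$\mathbb E[e^{-bT};P\in\cdot\,]=e^{-\psi(b)}\pi_b.\tag{2}$$

For $0\le\sigma<1$ and $\theta>-\sigma$, $\mathrm{PD}(\sigma,\theta)$ denotes the law of the ranked Pitman–Yor masses. Their size-biased stick-breaking variables are independent and $\mathrm{beta}(1-\sigma,\theta+i\sigma)$.

**Definition 1.** *The measure $\rho$, and the hNRMI it defines, are* regular *if one of the following holds as $u\to\infty$:*

*(R1) $u\psi'(u)$ has a finite limit $\theta\ge0$;*

*(R2) $\psi''(u)/\psi'(u)^2\to0$, in which case we set $\theta=\infty$.*

Condition (R2) says that $(1/\psi')'\to0$, so $u\psi'(u)\to\theta$ in both cases. To verify the conditions, and for later use, put $x_j(u)=\int(us)^je^{-us}\rho(ds)$ and $x(u)=(x_j(u))_{j\ge1}$. Thus $x_1=u\psi'$ and $x_2=-u^2\psi''$. For $|1-y|<1$,

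$$x_j\le j!\,\psi,\qquad ux_j'=jx_j-x_{j+1},\qquad \sum_{j\ge0}x_{j+1}(u)\frac{(1-y)^j}{j!}=u\psi'(uy).\tag{3}$$

Regularity depends only on $\rho$ near zero. It holds in each of the following cases.

- Near zero, $\rho(ds)=k(s)\,ds/s$ and $k$ has a finite limit. Then (R1) holds.
- Near zero, $\rho(ds)=k(s)\,ds/s$ with $k$ nonincreasing and unbounded. Then $x_1\to\infty$ and $x_2\le x_1+o(1)$, so (R2) holds. Together with the first case, this covers every self-decomposable $\rho$.
- The tail $\bar\rho$ is regularly varying at zero with index $-\sigma$, $0<\sigma\le1$. Then $x_1\sim\sigma\psi$ by the Karamata and monotone density theorems (Bingham et al., 1987, Section 1.7). Since $x_2\le2\psi$, (R2) holds.

We record partition probabilities as linear functionals on polynomials in $x_1,x_2,\ldots$, where $x_j$ has degree $j$. For a finite measure $\beta$ on sequences with sum one, set $\beta[1]=\beta(\mathcal S)$ and

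$$\beta[x_{n_1}\cdots x_{n_k}]=\int\sum_{i_1,\ldots,i_k\ \mathrm{distinct}}q_{i_1}^{n_1}\cdots q_{i_k}^{n_k}\,\beta(dq).$$

These numbers determine $\beta$, and their convergence implies weak convergence on $\mathcal S$ (Kingman, 1978). With $\partial_j=\partial/\partial x_j$ and $\partial_0F=F$, the addition rule for partition probabilities reads

$$\beta[F]=\beta\Big[\sum_{j\ge0}x_{j+1}\partial_jF\Big].\tag{4}$$

Put $\omega(du)=u^{-1}e^{-\psi(u)}du$ and, for $\gamma\ge0$, $\pi^\gamma=\mathbb E[T^{-\gamma};P\in\cdot\,]$. If $\pi^\gamma$ is finite and $F$ is homogeneous of degree $n$, with $n+\gamma>0$, then

$$\pi^\gamma[F]=\frac1{\Gamma(n+\gamma)}\int u^\gamma F(x(u))\,\omega(du).\tag{5}$$

For $\gamma=0$ this is Corollary 6 of Pitman (2003). The general case follows in the same way from the Mecke formula and the gamma integral for $T^{-n-\gamma}$. Finally, with $(\theta)_n$ the ascending factorial, the Ewens formula is

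$$\mathrm{PD}(0,\theta)[F]=F(x^*)/(\theta)_n,\qquad x_j^*=\theta\,(j-1)!.\tag{6}$$

## 3 Stick-breaking representations in arbitrary order

By a *stick-breaking representation* of $\tilde p$ we mean any sequence $(V_i)$ with values in $(0,1)$ such that the masses in (1), once ranked, have law $\pi$. No condition is imposed on their order. The next definition borrows the term neutrality from Connor and Mosimann (1969).

**Definition 2.** *A* neutral atom *of $P$ is a pair of independent random elements $V\in(0,1)$ and $Q\in\mathcal S$ such that the decreasing rearrangement of $(V,(1-V)Q_1,(1-V)Q_2,\ldots)$ has the law of $P$.*

A representation in which $V_1$ is independent of $(V_i)_{i\ge2}$ provides a neutral atom with $V=V_1$.

**Theorem 1.** *A regular hNRMI has a neutral atom if and only if $\rho$ is gamma or stable. In that case, $(V,Q)$ is distributed as a size-biased pick and its renormalized remainder.*

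*Consequently, if a regular hNRMI has a stick-breaking representation with independent variables in $(0,1)$, then one of the following holds:*

*(i) it is a Dirichlet process, and $V_i\sim\mathrm{beta}(1,\theta)$ for all $i$;*

*(ii) it is a normalized $\sigma$-stable process, and $V_i\sim\mathrm{beta}(1-\sigma,i\sigma)$ for all $i$.*

The theorem follows from three propositions. The first gives uniqueness in the two exceptional cases.

**Proposition 1.** *If $(V,Q)$ is a neutral atom of $P\sim\mathrm{PD}(\sigma,\theta)$, then $V\sim\mathrm{beta}(1-\sigma,\theta+\sigma)$ and $Q\sim\mathrm{PD}(\sigma,\theta+\sigma)$.*

The second finds the law of the remainder without any knowledge of the selection rule. Put $e_r(v)=\exp\{-r(1-v)/v\}$.

**Proposition 2.** *Let $\rho$ be regular and not gamma, and let $(V,Q)$ be a neutral atom. Then there are constants $\gamma,C,c\ge0$ such that the law of $Q$ is*

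$$\beta=C\,\Gamma(1+\gamma)\,\pi^\gamma+c\,\mathrm{PD}(0,\theta),\tag{7}$$

*where a term with zero coefficient is omitted. One has $c=0$ unless $\gamma=\theta\in(0,\infty)$. Moreover,*

$$\lim_{r\to\infty}\bar\rho(r)/\mathbb E\,e_r(V)=C.\tag{8}$$

The third shows that adding an independent atom to (7) can return $\pi$ only in the stable case.

**Proposition 3.** *Under the assumptions of Proposition 2, $\rho$ is stable.*

We now turn to the two special cases treated by Favaro et al. (2016).

### 3.1 Generalized Dirichlet process

Here $\rho(ds)=a\,s^{-1}\sum_{j=1}^me^{-js}ds$, so that $u\psi'(u)\to am$. For $m\ge2$ the measure is neither gamma nor stable. Hence $V_1$ depends on the later variables in every stick-breaking representation.

### 3.2 The normalized generalized gamma process

Here $\psi'(u)=a(u+\tau)^{\sigma-1}$ with $0<\sigma<1$ and $\tau>0$, and (R2) holds. There is therefore no neutral atom. In particular, no reordering removes the dependence that Favaro et al. (2012) found for the normalized inverse-Gaussian process.

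## 4 Posterior distributions and mixtures

Given the data and the latent variable $U_n=u$ of James et al. (2009), the renormalized part of $\tilde p$ away from the observed values is the hNRMI $\tilde p_u$ with Lévy measure $e^{-us}\rho(ds)$. This measure is regular when $\rho$ is. It is never stable, and it is gamma only when $\rho$ is. Theorem 1 thus gives the following.

**Corollary 1.** *Let $\rho$ be regular and $u>0$. Then $\tilde p_u$ has a neutral atom if and only if the prior is a Dirichlet process.*

**Remark.** For size-biased picks, neutrality characterizes the Pitman–Yor process among all proper species sampling models with infinitely many atoms (Gnedin et al., 2010). For arbitrary picks it does not, even among mixtures of regular hNRMIs. Take $0<\gamma<1<\theta$ and

$$\rho(ds)=\frac{\theta\,e^{s}}{\Gamma(1-\gamma)\,s}\Big(\int_s^\infty y^{-\gamma}e^{-y}dy\Big)ds.\tag{9}$$

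By (2), the law proportional to $\mathbb E[1+(\theta-1)/T;\,P\in\cdot\,]$ is a mixture of the $\pi_b$. Section 6.6 shows that it has a neutral atom with $V\sim\mathrm{beta}(1-\gamma,\gamma)$, and that it is not a Pitman–Yor law.

## 5 Concluding remarks

For regular hNRMIs other than the Dirichlet and normalized stable processes, the dependence among the stick-breaking variables is a property of the prior and not of the size-biased order. A sampler that uses the stick-breaking variables of such a prior must accommodate this dependence, for instance through the latent total mass as in Favaro et al. (2016).

We have not determined whether regularity can be dropped. It excludes only Lévy measures whose behaviour keeps oscillating at the origin. We have also not treated representations with empty sticks, that is, with $\mathbb P(V_i=0)>0$.

## 6 Proofs

### 6.1 Two lemmas

Let $P$ be any random sequence of positive masses with sum one. Let $P^{(i)}$ be obtained by deleting $P_i$ and renormalizing. Define

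$$M=\mathbb E\sum_i\delta_{(P_i,P^{(i)})},\qquad A(r)=\mathbb E\sum_ie_r(P_i),\qquad \beta_r=\frac1{A(r)}\int e_r(v)\,M(dv,\cdot\,).$$

For $r>0$, $A(r)$ is finite because $e_r(v)/v$ is bounded. Let $(V,Q)$ be a neutral atom, let $\beta$ be the law of $Q$, and put $A_Q(r)=\mathbb E\sum_ie_r(Q_i)$. We may construct $P$ from $(V,Q)$. Then $(V,Q)$ is one of the pairs $(P_i,P^{(i)})$, so

$$\mathbb P(V\in dv)\,\beta(dq)\le M(dv,dq).\tag{10}$$

**Lemma 1.** *If $A_Q(r)=O(A(r))$ as $r\to\infty$, then $\mathbb E\,e_r(V)\sim A(r)$ and $\beta_r\to\beta$ in total variation.*

*Proof.* The measure $A(r)\beta_r-\mathbb E[e_r(V)]\,\beta$ is the contribution of the atoms that are not selected. It is nonnegative, with mass $\mathbb E\sum_ie_r((1-V)Q_i)$. Since $1/((1-v)q)\ge1/q+v$, independence bounds this mass by $\mathbb E[e^{-rV}]A_Q(r)$. As $V>0$, the bound is $o(A(r))$. □

**Lemma 2.** *Let $\rho$ be regular.*

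*(i) As $b\to\infty$, $\pi_b$ has a weak limit $\pi_\infty$. It is $\mathrm{PD}(0,\theta)$ if $0<\theta<\infty$, the point mass at $(1,0,\ldots)$ if $\theta=0$, and the point mass at $(0,0,\ldots)$ if $\theta=\infty$. If $\theta<\infty$, each $x_j$ is bounded.*

*(ii) If $\rho$ is not gamma, the map $z(w,u)=(w^jx_j(u))_{j\ge1}$ is injective on $(0,1]\times(0,\infty)$.*

*(iii) If $\rho$ is not gamma, a probability measure $G$ on $[0,\infty]$ is determined by $\int\pi_b\,G(db)$.*

*Proof.* (i) Let $\theta<\infty$. The completely monotone functions $y\mapsto u\psi'(uy)$ converge to $\theta/y$ as $u\to\infty$, and hence so do their derivatives. Thus $x_j(u)\to x_j^*$, and $x_j$ is bounded. For $F$ homogeneous of degree $n\ge1$, formula (5) applied to $e^{-bs}\rho(ds)$ gives

$$\pi_b[F]=\frac1{\Gamma(n)}\int_1^\infty(1-1/y)^{n-1}F(x(by))\,e^{\psi(b)-\psi(by)}\frac{dy}y.$$

If $\theta>0$, the exponential factor tends to $y^{-\theta}$ and is at most $y^{-\theta/2}$ for large $b$. The limit is therefore (6). If $\theta=0$, the formula gives $\pi_b[x_1^2]\le\sup_{u\ge b}x_1(u)\to0$, so the largest mass tends to one.

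If $\theta=\infty$, the total mass under $e^{-bs}\rho(ds)$ has mean $\psi'(b)$. Its variance and the expected sum of the squared jumps both equal $-\psi''(b)=o(\psi'(b)^2)$. Hence the largest normalized mass tends to zero in probability.

(ii) By (3), $z=z(w,u)$ satisfies

$$\sum_{j\ge0}z_{j+1}\frac{(-y)^j}{j!}=wu\,\psi'(u+wuy),\qquad|y|<1.\tag{11}$$

Suppose $z(w,u)=z(w',u')$, with $\kappa=w'u'/(wu)\ge1$, and put $d=u'-\kappa u$. By analyticity, $\psi'(y)=\kappa\psi'(\kappa y+d)$ for $y\ge u$. If $\kappa=1$, then $d=0$ and the two pairs coincide. If $\kappa>1$, let $y_0$ be the fixed point of $y\mapsto\kappa y+d$. For large $y$, the function $(y-y_0)\psi'(y)$ is invariant under this map, and it tends to $\theta$ at infinity. It is therefore constant for large $y$, so $\rho$ is gamma.

(iii) If $\theta\in\{0,\infty\}$, then $G(\{\infty\})$ is the mass that the mixture gives to the point in (i), and this part can be subtracted. All remaining $\pi_b$ are laws of hNRMIs.

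For each of them, let $Z_b$ be its own curve $x(\cdot)$, evaluated at the point where its Laplace exponent equals a standard exponential variable $\xi$. By (5), $\mathbb EF(Z_b)=n!\,\pi_b[x_1F]$ for $F$ homogeneous of degree $n$. By (3), the $j$th coordinate of $Z_b$ is at most $j!\,\xi$. Thus, when $b$ has law $G$, the law of $Z_b$ is determined by its moments, and hence by the mixture.

For finite $b$ we have $Z_b=z(1-b/u,u)$ for some $u>b$, which determines $b$ by (ii). For $b=\infty$ we have $Z_b=(w^jx_j^*)_j$ for some $w>0$. This point is not in the range of $z$, since otherwise (11) would make $1/\psi'$ affine. So $b$ is a measurable function of $Z_b$, and $G$ is determined. □

### 6.2 Proof of Proposition 1

The size-biased representation gives

$$M(dv,dq)=m(dv)\,\mathrm{PD}(\sigma,\theta+\sigma)(dq),$$

where $v\,m(dv)$ is the $\mathrm{beta}(1-\sigma,\theta+\sigma)$ law. By (10), $\beta$ is bounded by a multiple of $\mathrm{PD}(\sigma,\theta+\sigma)$. Hence $A_Q(r)$ is at most a constant times

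$$\int_0^1e_r(v)\,v^{-1-\sigma}(1-v)^{\theta+2\sigma-1}dv=O(A(r)).$$

Since $\beta_r=\mathrm{PD}(\sigma,\theta+\sigma)$ for every $r$, Lemma 1 identifies $\beta$.

Now (10) shows that $V$ has a density $f\le1$ with respect to $m$, and that $(V,Q)$ has law $f(v)M(dv,dq)$. For bounded measurable $\Psi$, it follows that $\mathbb E\Psi(P)=\mathbb E[\Psi(P)\sum_if(P_i)]$. Therefore $\sum_if(P_i)=1$ almost surely.

List the masses in size-biased order. The first two have a positive density on the triangle $\{p,p'>0,\ p+p'<1\}$. The others are functions of the sum of these two and of independent variables. Thus $f(p)+f(p')$ is almost everywhere a function of $p+p'$. Applying $\partial_p-\partial_{p'}$ in the sense of distributions shows that $f$ is almost everywhere affine. The condition $\sum_if(P_i)=1$ then forces $f(v)=v$. □

### 6.3 Proof of Proposition 2

By the Mecke formula, for measurable $\varphi\ge0$,

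$$\int\varphi\Big(\frac v{1-v},q\Big)M(dv,dq)=\mathbb E\int\varphi(s/T,P)\,\rho(ds).\tag{12}$$

Together with (2), this gives

$$A(r)=\int e^{-\psi(r/s)}\rho(ds),\qquad\beta_r=\int\pi_b\,G_r(db),$$

where $G_r$ is the image of $e^{-\psi(r/s)}\rho(ds)/A(r)$ under $s\mapsto r/s$.

We check the hypothesis of Lemma 1. Choose $B=[\delta,1/\delta]$ such that $p_B=\mathbb P(V/(1-V)\in B)>0$. By (10) and (12),

$$p_B\,A_Q(r)\le\mathbb E\Big[\rho(TB)\sum_ie_r(P_i)\Big].$$

If $\theta<\infty$, then $\rho(tB)$ is at most a constant times $x_1(1/t)$, which is bounded. The right-hand side is then $O(A(r))$.

If $\theta=\infty$, the Mecke formula bounds the right-hand side by $\int\bar\rho(\delta s)e^{-\psi(r/s)}\rho(ds)$. Fix $s_0$ with $\bar\rho(s_0)>0$. The range $s\ge s_0$ contributes at most $\bar\rho(\delta s_0)A(r)$. On the range $s<s_0$ we have $\bar\rho(\delta s)=O(1/s)$. Since $u\psi'(u)\ge2$ eventually, for large $r$ we also have

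$$e^{-\psi(r/s)}\le(s/s_0)^2e^{-\psi(r/s_0)}\le(s/s_0)^2A(r)/\bar\rho(s_0).$$

As $\int_0^{s_0}s\,\rho(ds)<\infty$, this range contributes $O(A(r))$ as well.

Lemma 1 now gives $\beta_r\to\beta$. The map $b\mapsto\pi_b$ is weakly continuous on the compact set $[0,\infty]$. Hence every limit point $G$ of $(G_r)$ satisfies $\beta=\int\pi_b\,G(db)$. By Lemma 2(iii) there is only one, so $G_r\to G$. Put $c=G(\{\infty\})$. Since $Q$ has infinitely many positive masses, $c=0$ if $\theta\in\{0,\infty\}$.

For $\lambda>1$, the function $h_\lambda(b)=e^{\psi(b)-\psi(\lambda b)}$ is continuous on $[0,\infty]$, with $h_\lambda(\infty)=\lambda^{-\theta}$. Hence

$$\frac{A(\lambda r)}{A(r)}=\int h_\lambda\,dG_r\longrightarrow\int h_\lambda\,dG>0.$$

The limit is multiplicative and nonincreasing in $\lambda$, so it equals $\lambda^{-\gamma}$ for some $\gamma\ge0$. Further, $G_{\lambda r}$ is the normalized image of $h_\lambda G_r$ under $b\mapsto\lambda b$. In the limit, $G$ is the image of $\lambda^\gamma h_\lambda G$ under the same map. Comparing the masses at infinity shows that $c>0$ implies $\gamma=\theta$.

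Let $\Lambda(db)=e^{\psi(b)}G(db)$ on $[0,\infty)$. At each continuity point $b>0$,

$$\frac{\bar\rho(r/b)}{A(r)}=\int_{[0,b]}e^\psi\,dG_r\longrightarrow\Lambda([0,b]).$$

Thus $\bar\rho(r)/A(r)$ converges to $b^{-\gamma}\Lambda([0,b])$, which must be a constant $C$. Lemma 1 gives (8). Finally, $\Lambda([0,b])=Cb^\gamma$ implies $\int e^{-bT}\Lambda(db)=C\,\Gamma(1+\gamma)T^{-\gamma}$, and (2) gives (7). □

### 6.4 Proof of Proposition 3

Suppose that $\rho$ is neither gamma nor stable. In a partition probability, the selected atom belongs either to no block or to exactly one. Hence, for $F$ homogeneous of degree $n$,

$$\pi[F]=\sum_{j=0}^n\mathbb E[V^j(1-V)^{n-j}]\;\beta[\partial_jF].\tag{13}$$

Put $g=x_1^2-\theta x_2$ if $\theta<\infty$, and $g=x_1^2$ otherwise. The analytic function $t=x_2/x_1^2=(1/\psi')'$ is not constant, so $g(x(u))$ and $t'(u)$ have only isolated zeros.

If $F$ is divisible by $g^2$, every $\partial_jF$ is divisible by $g$. By (6), the second term of (7) then contributes nothing to (13). If $C=0$, we obtain $\pi[g^2]=0$, contradicting (5). So $C>0$.

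**Step 1: an identity for smooth functions.** Call a sequence *admissible* if it has the form $l\mapsto\int_0^1w^lW(w)\,dw$, $l\ge0$, with $W$ integrable. Fix a nonzero $\chi\ge0$ in $C_c^\infty(0,1)$ and put $k_l=\int w^l\chi(w)\,dw>0$.

By integration by parts, $k_{l+j}R(l)$ is admissible for every $j\ge0$ and every polynomial $R$. By multiplicative convolution, admissibility is preserved under multiplication by the moment sequence of a finite measure on $(0,1)$. There are therefore integrable $W_j$, $j\ge0$, and $W_*$ with

$$\int_0^1w^lW_j(w)\,dw=k_{l+j}\,(l+\gamma)_j\,\mathbb E[V^j(1-V)^l],\tag{14}$$

$$\int_0^1w^lW_*(w)\,dw=\frac{k_{l+1}\,\Gamma(l+1+\gamma)}{C\,\Gamma(1+\gamma)\,\Gamma(l+1)}.$$

For $W_*$, choose an integer $N>\gamma$ and write $\Gamma(l+1+\gamma)/\Gamma(l+1)$ as $(l+1)_N$ times the moment sequence $\Gamma(l+1+\gamma)/\Gamma(l+1+N)$.

Insert (5) and (7) into (13), multiply by $k_n\Gamma(n+\gamma)/(C\,\Gamma(1+\gamma))$, and sum over homogeneous components. With $z=z(w,u)$ and $0<w<1$, every polynomial $F$ divisible by $g^2$ satisfies

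$$\iint F(z)\,\frac{W_*(w)}w\,dw\,\omega(du)=\sum_{j\ge0}\iint\partial_jF(z)\,W_j(w)\,u^\gamma\,dw\,\omega(du).$$

Write $F=g^2H$, and move to the left all terms in which $H$ is not differentiated. This gives

$$\int H(z)\,d\eta=\sum_{j\ge1}\int\partial_jH(z)\,W_j(w)\,d\nu,\qquad d\nu=g(z)^2u^\gamma\,dw\,\omega(du),\tag{15}$$

where the signed measure $\eta$ does not depend on $H$.

For each $m$ there is an $\varepsilon>0$ such that

$$\int(1+u^\gamma)(x_1+x_2)\,e^{\varepsilon(x_1+\cdots+x_m)}\,d\omega<\infty.$$

Indeed, $\int(x_1+x_2)\,d\omega<\infty$ by (5). If $\theta<\infty$, the $x_j$ are bounded, and when $\gamma>0$ the finiteness of $\pi^\gamma$ gives $\int u^\gamma d\omega<\infty$. If $\theta=\infty$, use $x_j\le j!\,\psi$ and $\psi(u)/\log u\to\infty$.

Every term of $\eta$ contains the factor $g(z)=w^2g(x(u))$. Thus $|\eta|$ and $|W_j|\nu$ are finite, and $(z_1,\ldots,z_m)$ has an exponential moment under each. For $H=\exp(\sum_{j\le m}s_jz_j)$, both sides of (15) are analytic in $s$ on a tube around $i\mathbb R^m$, with the same Taylor series at zero. They agree on that tube. By Fourier inversion, (15) holds for all $H\in C_c^\infty(\mathbb R^m)$ and all $m$.

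**Step 2: tangency.** We use the principle that a vector measure whose divergence is a measure is tangent to the surface carrying it; see Bouchitté et al. (1997). Here is a proof in our setting.

Let $I$ be an open interval on which $t'\ne0$. For $j\ge3$ there is a smooth $f_j$ such that $x_j/x_1^j=f_j(t)$ on $I$. The function

$$N_j(z)=z_j-z_1^jf_j(z_2/z_1^2)$$

is smooth on $\Omega=\{z_1>0,\ z_2/z_1^2\in t(I)\}$ and vanishes at $z(w,u)$ for $u\in I$.

Take a smooth compactly supported function $\zeta$ of $(z_1,z_2)$ with support in $\Omega$. Take also $L\in C_c^\infty(\mathbb R^m)$ with $m\ge j$, and $\phi\in C_c^\infty(\mathbb R)$ with $\phi'(0)=1$. Apply (15) to $H=\epsilon\,\phi(N_j/\epsilon)\,\zeta L$ and let $\epsilon\downarrow0$. Dominated convergence gives

$$\int L(z)\,\zeta(z)\,\mathbb 1\{N_j(z)=0\}\sum_i\partial_iN_j(z)\,W_i(w)\,d\nu=0,$$

where the sum runs over $i\in\{1,2,j\}$. Here $L$, $m$ and $\zeta$ are arbitrary, and $z$ is injective by Lemma 2(ii). Therefore

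$$\sum_i\partial_iN_j(z)\,W_i(w)=0,\qquad j\ge3,$$

for almost every $(w,u)\in(0,1)\times I$.

These equations express every $W_j$ in terms of $W_1$ and $W_2$. The vectors $w\,\partial z/\partial w$ and $u\,\partial z/\partial u$ satisfy the same equations, and they are linearly independent because $t'\ne0$. Hence they span the solutions. Put $B_j=w^{-j}W_j(w)$. By (3), for almost every $w$,

$$(B_j)_{j\ge1}\in\operatorname{span}\big\{(jx_j(u))_{j\ge1},\ (x_{j+1}(u))_{j\ge1}\big\}\quad\text{for almost every }u.\tag{16}$$

**Step 3: the law of $V$ and the form of $\psi'$.** Let $E$ be the span of the functions $1$, $\psi'(y)$ and $y\psi'(y)$ on $(0,\infty)$. Let $E_0$ consist of those $\Phi\in E$ all of whose dilates $\Phi(\cdot/u)$ lie in $E$. This subspace contains the constants and is invariant under $y\,d/dy$.

Fix $w$ satisfying (16), and put $\Phi_w(y)=\sum_{j\ge1}B_j(1-y)^j/j!$. By (3), for almost every $u$, $\Phi_w$ is a linear combination of $(1-y)u\psi'(uy)$ and $u\psi'(uy)-x_1(u)$. So $\Phi_w$ extends analytically to $(0,\infty)$, and $\Phi_w(\cdot/u)\in E$. By continuity the latter holds for all $u$, that is, $\Phi_w\in E_0$. By (14), $W_1$ is not almost everywhere zero, so $\dim E_0\ge2$.

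We claim that $E_0\ne E$. Otherwise $y\psi''=d_0+d_1\psi'+d_2y\psi'$ for some constants, and $y^2\psi''\in E$. It follows that $d_0y+d_2y^2\psi'\in E$.

- If $d_2\ne0$, then $\psi'$ is rational. As an element of $E_0$ it also solves an Euler differential equation, so it has no pole other than zero. But a nonzero Laurent polynomial cannot both be integrable at zero and vanish at infinity.
- If $d_2=0$, then $d_0=0$, since the elements of $E$ are $o(y)$ at infinity. So $y\psi''=d_1\psi'$ and $\rho$ is stable, which we have excluded.

Therefore $\dim E_0=2$, and $y\,d/dy$ acts on $E_0$, modulo constants, as multiplication by some real number $-\tau$. Every $\Phi\in E_0$ then satisfies $y\Phi''=-(1+\tau)\Phi'$. Applied to $\Phi_w$ at $y=1$, this gives $W_2(w)=(1+\tau)wW_1(w)$ almost everywhere. With $m_l=\mathbb E[V(1-V)^l]$, formula (14) yields

$$(l+\gamma)(m_l-m_{l+1})=(1+\tau)\,m_{l+1},\qquad l\ge0.$$

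Taking $l=1$ shows that $1+\tau>0$, and taking $l=0$ then shows that $\gamma>0$. The recursion identifies $v\,\mathbb P(V\in dv)$ as a multiple of $v^\tau(1-v)^{\gamma-1}dv$. Hence $\tau>0$ and $V\sim\mathrm{beta}(\tau,\gamma)$.

In particular $y^{-\tau}\in E$. Since $y\psi'(y)\to0$ at zero, $\psi'(y)$ is asymptotic there to a positive multiple of $y^{-\tau}$. So $\tau<1$, and $\psi(y)$ has exact order $y^{1-\tau}$ as $y\to0$.

On the other hand, (8) shows that $\bar\rho(r)$ is asymptotic to a positive multiple of $r^{-\gamma}$. Then $\psi(y)=y\int_0^\infty e^{-ys}\bar\rho(s)\,ds$ has exact order $y^\gamma$ if $\gamma<1$, and is $O(y\log(1/y))$ otherwise. We conclude that $\gamma=1-\tau\in(0,1)$.

For $V\sim\mathrm{beta}(1-\gamma,\gamma)$ we have $\mathbb E\,e_r(V)\sim r^{-\gamma}/\Gamma(1-\gamma)$. So (8) gives $\psi(y)\sim Cy^\gamma$ at zero. The relation $y^{-\tau}\in E$ can thus be written as $C\gamma u^{\gamma-1}=\psi'(u)+a\,u\psi'(u)+d$, for constants $a$ and $d$. Let $u\to\infty$. If $a=0$, then $d=0$ and $\rho$ is stable. Hence $a\ne0$, $\theta=-d/a$ is finite, and

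$$C\gamma u^{\gamma-1}=\psi'(u)+a\,\{u\psi'(u)-\theta\}.\tag{17}$$

**Step 4: exclusion of (17).** Applying $u^{j+1}(-d/du)^j$ to (17) gives

$$\begin{aligned}C\gamma u^\gamma&=x_1+au\,(x_1-\theta),\\ C\gamma(1-\gamma)_j\,u^\gamma&=x_{j+1}-au\,(jx_j-x_{j+1}),\qquad j\ge1.\end{aligned}\tag{18}$$

Since the $x_j$ are bounded, $x_1-\theta$ and $x_1-x_2$ are $O(u^{\gamma-1})$ at infinity. Consequently

$$g(x(u))=O(u^{\gamma-1}),\qquad\psi(u)=\theta\log u+O(1).\tag{19}$$

As $\int u^\gamma d\omega<\infty$, we have $\gamma<\theta$, and so $c=0$ in (7).

Now $\mathbb E[V^j(1-V)^{n-j}]=(1-\gamma)_j(\gamma)_{n-j}/n!$. By (4) and (5), the right-hand side of (13) minus its left-hand side equals

$$\frac1{n!}\int\sum_{j\ge0}\big\{C\gamma(1-\gamma)_j\,u^\gamma-x_{j+1}\big\}\,\partial_jF(x(u))\,\omega(du).$$

Write $f(u)=F(x(u))$. By (18) and (3), the sum is $au\{(u\psi'-\theta)f-uf'\}$. After integration by parts, the difference becomes

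$$\frac a{n!}\lim_{R\to\infty}\Big\{(1-\theta)\int_0^Rf(u)e^{-\psi(u)}du-R\,f(R)\,e^{-\psi(R)}\Big\}.\tag{20}$$

This must vanish for every homogeneous $F$. Take $F=g^{2k}$ with $k$ large. By (19) the boundary term tends to zero, while the integral has a finite positive limit. Hence $\theta=1$. Taking $F=x_1$ now gives $Re^{-\psi(R)}\to0$, which contradicts (19). □

### 6.5 Proof of Theorem 1

If there is a neutral atom, Propositions 2 and 3 show that $\rho$ is gamma or stable. Conversely, in these cases $\pi$ is $\mathrm{PD}(0,\theta)$ or $\mathrm{PD}(\sigma,0)$, and the size-biased pick is neutral. By Proposition 1, every neutral atom has the same law as this pick and its remainder.

If all the $V_i$ are independent, apply Proposition 1 successively to the masses generated by $(V_i,V_{i+1},\ldots)$, for $i=1,2,\ldots$. This gives the laws in (i) and (ii). □

### 6.6 Details for the Remark in Section 4

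Write (9) as $k(s)\,ds/s$. Then $k(0)=\theta$ and $k-k'=\theta s^{-\gamma}/\Gamma(1-\gamma)$. Since $\psi'$ is the Laplace transform of $k$, equation (17) holds with $C=\theta/\gamma$ and $a=-1$. So do (18) and (19).

Take $V\sim\mathrm{beta}(1-\gamma,\gamma)$ and the finite measure $\beta=C\,\Gamma(1+\gamma)\pi^\gamma$. The computation leading to (20) applies unchanged, and the boundary term vanishes because $\theta>1$. By (5), the right-hand side of (13) equals $\pi[F]+(\theta-1)\pi^1[F]$ for every homogeneous $F$. After normalization, this provides the neutral atom.

If the resulting law were Pitman–Yor, Proposition 1 would force it to be $\mathrm{PD}(\gamma,0)$. Under $\mathrm{PD}(\gamma,0)$, the number of masses exceeding $\epsilon$ is almost surely of order $\epsilon^{-\gamma}$ as $\epsilon\to0$. Our law is absolutely continuous with respect to $\pi$, so under it this number is asymptotic to $\theta\log(1/\epsilon)$. □

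## References

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Bouchitté, G., Buttazzo, G., and Seppecher, P. (1997). "Energies with respect to a measure and applications to low dimensional structures." *Calculus of Variations and Partial Differential Equations*, 5: 37–54.

Connor, R. J. and Mosimann, J. E. (1969). "Concepts of independence for proportions with a generalization of the Dirichlet distribution." *Journal of the American Statistical Association*, 64: 194–206.

Favaro, S., Lijoi, A., Nava, C., Nipoti, B., Prünster, I., and Teh, Y. W. (2016). "On the stick-breaking representation for homogeneous NRMIs." *Bayesian Analysis*, 11: 697–724.

Favaro, S., Lijoi, A., and Prünster, I. (2012). "On the stick-breaking representation of normalized inverse Gaussian priors." *Biometrika*, 99: 663–674.

Gil-Leyva, M. F., Lijoi, A., Mena, R. H., and Prünster, I. (2026). "Markov stick-breaking processes." arXiv:2601.16561.

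Gnedin, A., Haulk, C., and Pitman, J. (2010). "Characterizations of exchangeable partitions and random discrete distributions by deletion properties." In *Probability and Mathematical Genetics*. Cambridge University Press. arXiv:0909.3642.

Gnedin, A. and Pitman, J. (2005). "Regenerative partition structures." *Electronic Journal of Combinatorics*, 11(2): R12.

Ishwaran, H. and James, L. F. (2001). "Gibbs sampling methods for stick-breaking priors." *Journal of the American Statistical Association*, 96: 161–173.

James, L. F. (2013). "Stick-breaking PG(α, ζ)-generalized gamma processes." arXiv:1308.6570.

James, L. F., Lijoi, A., and Prünster, I. (2009). "Posterior analysis for normalized random measures with independent increments." *Scandinavian Journal of Statistics*, 36: 76–97.

Kingman, J. F. C. (1978). "The representation of partition structures." *Journal of the London Mathematical Society*, 18: 374–380.

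McCloskey, J. W. (1965). *A Model for the Distribution of Individuals by Species in an Environment*. Ph.D. thesis, Michigan State University.

Perman, M., Pitman, J., and Yor, M. (1992). "Size-biased sampling of Poisson point processes and excursions." *Probability Theory and Related Fields*, 92: 21–39.

Pitman, J. (1996). "Random discrete distributions invariant under size-biased permutation." *Advances in Applied Probability*, 28: 525–539.

Pitman, J. (2003). "Poisson–Kingman partitions." In *Statistics and Science: A Festschrift for Terry Speed*, 1–34. Institute of Mathematical Statistics.

Regazzini, E., Lijoi, A., and Prünster, I. (2003). "Distributional results for means of normalized random measures with independent increments." *The Annals of Statistics*, 31: 560–585.

Sethuraman, J. (1994). "A constructive definition of Dirichlet priors." *Statistica Sinica*, 4: 639–650.

Walker, S. G. (2007). "Sampling the Dirichlet mixture model with slices." *Communications in Statistics – Simulation and Computation*, 36: 45–54.
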